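# Bi-Level Online Provisioning and Scheduling without a Safe Baseline: Minimax Regret with Zero Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bi-level problem of Liu, Koksal and Shi. An operator provisions a budget in each of $K$ episodes, pays convex service costs and switching costs, and schedules in an unknown Markov decision process without exceeding the budget. For $S$ states, $A$ actions and horizon $T$, their regret bound is $\tilde O(ST^3\sqrt{AK}/\gamma_0)$, and it requires a known baseline policy with slack $\gamma_0>0$. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{SAT^3K}+SAT^3)$ that needs neither a baseline nor Slater's condition. With high probability, it meets the budget in every episode. We also determine the leading term of the minimax regret. Up to logarithmic factors it is $(\beta+\min\{F,\beta T/\gamma\})\sqrt{SAT^3K}$, where $F$ bounds the marginal service cost, $\beta$ weighs the scheduling loss, and $\gamma\ge0$ is the unknown Slater margin. The upper bound extends to merely convex costs and to dynamic benchmarks.

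## I. Introduction

A network operator reserves resources for a slice on a slow time scale, and a scheduler spends them on a fast one. Liu, Koksal and Shi [1] model this as online convex optimization (OCO) with switching costs, coupled to a constrained Markov decision process (CMDP) whose threshold is the reserved budget. Their main theorem gives regret $\tilde O(ST^3\sqrt{AK}/\gamma_0)$, where $\gamma_0$ is the slack of a known safe policy at the smallest budget. They leave open the right dependence on $S,A,T$ and the extension to dynamic benchmarks.

Safe reinforcement learning (RL) with a fixed threshold has bounds of the same form [2], [3]. Yu et al. [4] sharpened them to $\tilde O(ST^{5/2}\sqrt{AK}/\gamma_0)$. For adversarial losses, Zuo and Stradi [5] replaced $\gamma_0$ in the leading term by the true Slater margin $\gamma$. They showed that the dependence $\sqrt K/\gamma+1/(\gamma_0\gamma)$ is optimal in that setting. Even when only the final policy must be feasible, the optimal sample complexity grows as $1/\gamma^2$ [6], [7]. All these bounds diverge as the margin vanishes.

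In the bi-level problem, however, the learner chooses the threshold, so it can buy a safety margin. Using this freedom raises two difficulties. *(i) The required margin fluctuates*, and following it incurs switching costs. *(ii) The margin must be valid in every episode.* Confidence sets for the whole transition kernel are too wide by a factor $\sqrt S$, while the sharp analyses in [7], [8] bound the error of the executed policies only in total. Our contributions are as follows.

- We design a bi-level algorithm that is safe without a baseline or Slater's condition. The upper level sells extra budget at a price tied to the switching cost. The lower level checks its estimates against held-out episodes and discards those that fail.
- We prove a regret bound with leading term $\tilde O\big((\beta+\min\{F,\beta T/\gamma\})\sqrt{SAT^3K}\big)$. With the cost parameters treated as constants, this improves on [1] by a factor $\sqrt S\,T^{3/2}/\gamma_0\ge\sqrt{ST}$, and it stays finite at $\gamma=0$.
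- We prove a lower bound that matches this term simultaneously in $S,A,T,K,F,\beta$ and $\gamma$.

We borrow several ideas. Using the budget multiplier in a gradient step is from [1], and the gradient analysis follows [9], [10]. Equating a multiplier with the marginal cost of relaxing its constraint appears in resilient constrained RL [11]. The planner combines policy certificates [12], total-variance bounds [13], monotone bonuses [14], and a grid over multipliers or preferences [6], [7], [15]. The audit joins the counting argument of [8] with the use of a holdout for pass/fail checks [16], [17].

*Notations:* $[x]^+=\max\{x,0\}$. For a distribution $p$ and a vector $v$ on the states, $pv$ is the mean of $v$ under $p$ and $\sigma_p(v)$ is its standard deviation. $\tilde O$ hides factors polylogarithmic in $S,A,T,K,1/\delta$.

## II. Problem Formulation

We use the model of [1], without its baseline assumption.

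### A. Upper-Level Budget Provisioning

In episode $k$ the agent picks $b_k\in\mathcal B=[B_0,T]$, where $B_0\ge0$. It pays $f_k(b_k)+\alpha(b_k-b_{k-1})^2$, with $b_0=0$ and $\alpha>0$. The function $f_k$ is revealed after the episode. It is differentiable and $\theta$-strongly convex, and $|f_k'|\le F$. We also allow $\theta=0$.

The cost $f_k$ may depend on the decisions $(b_j,\pi_j)_{j\le k}$ and on independent randomness. This includes every sequence fixed in advance. Remark 1 treats costs that also react to the realized trajectories.

### B. Lower-Level Stateful Scheduling

Each episode starts at a fixed state $s_1$ and lasts $T$ slots. The losses $l_t(s,a)\in[0,1]$ and consumptions $d_t(s,a)\in[0,1]$ are known. The kernels $P_t(\cdot\mid s,a)$ are unknown. The agent runs a randomized Markov policy $\pi_k$ and observes its trajectory. For a stage cost $c$, let
$$V_c(\pi)=\mathbb E_{\pi,P}\Big[\sum\nolimits_{t=1}^Tc_t(s_t,a_t)\Big].$$

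### C. Cross-Level Coupling

The constraint is $V_d(\pi_k)\le b_k$ for every $k$. For a weight $\beta>0$, the episode cost is
$$C_k=f_k(b_k)+\alpha(b_k-b_{k-1})^2+\beta V_l(\pi_k).$$
The *Slater margin* is $\gamma=[B_0-\min_\pi V_d(\pi)]^+$. It is unknown and may be zero, and small budgets may admit no feasible policy at all. Any baseline has slack $\gamma_0\le\gamma$.

### D. Performance Metric

A *benchmark* is a sequence $(u_k,\pi_k^\circ)$ with $u_k\in\mathcal B$ and $V_d(\pi_k^\circ)\le u_k$. The regret against it is
$$\mathrm{Reg}=\sum\nolimits_{k=1}^K\big[C_k-f_k(u_k)-\beta V_l(\pi_k^\circ)\big].$$
The static regret of [1] is the regret against the best constant benchmark. The path length of a benchmark is $\sum_{k\ge2}|u_k-u_{k-1}|$.

## III. Motivating Example

Suppose a good scheduler for a slice may exceed the reserved bandwidth by a small amount $w$. With the budget frozen, the usual remedy is to run the baseline with probability about $w/\gamma_0$. This can cost $\beta Tw/\gamma_0$. Reserving $w$ more units instead costs at most $Fw$ in service. This informal comparison suggests that a unit of uncertainty about consumption should cost $\min\{F,\beta T/\gamma\}$. The algorithm below attains this price without knowing $\gamma$.

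## IV. Bi-Level Algorithm Design

Before episode $k$, the lower level makes an *offer*. For each price $\lambda\ge0$, the offer names a policy $\pi_k(\lambda)$ and a budget request $U_k(\lambda)\in[0,T]$. The request is continuous in $\lambda$.

### A. Upper Level OCO with Priced Top-Ups

The upper level keeps a nominal budget $x_k$. It adds a top-up $o_k$ when the price exceeds $F$.

**Algorithm 1 (Provisioning).** Set $x_1=T$ and $\kappa=16\alpha$. In episode $k$:

1. Obtain the offer from Algorithm 2.
2. If $U_k(0)\le x_k$, set $\lambda_k=0$. Otherwise let $\lambda_k$ be the smallest solution of
$$U_k(\lambda)=x_k+[\lambda-F]^+/\kappa. \tag{1}$$
3. Set $o_k=[\lambda_k-F]^+/\kappa$. Provision $b_k=x_k+o_k$ and run $\pi_k=\pi_k(\lambda_k)$.
4. Set $h_k=f_k'(x_k)-\lambda_k$. Let $x_{k+1}$ be the projection of $x_k-\eta_kh_k$ onto $\mathcal B$.

When $U_k(0)>x_k$, the intermediate value theorem gives a solution of (1) in $[0,F+\kappa T]$. In both cases,
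$$b_k\in\mathcal B,\qquad U_k(\lambda_k)\le b_k,\qquad \lambda_kU_k(\lambda_k)=\lambda_kb_k. \tag{2}$$

### B. Lower Level RL with Audited Estimates

Fix $\delta\in(0,1)$ and put
$$D=SAT,\quad J=1+\lfloor\log_2K\rfloor,\quad L=\lceil20J\ln(2DK/\delta)\rceil,\quad N=4AT^2K^2,\quad\varepsilon_n=2\sqrt{L/n}.$$

*1) Empirical estimates.* A *cell* is a triple $i=(t,s,a)$, and $P_i=P_t(\cdot\mid s,a)$. A cell is either empty or holds a working estimate $\hat p_i$, an audit estimate $\check p_i$ and a size $n_i$. It also has one open *batch*, which consists of a work list, an audit list and a target size. Initially all cells are empty and all targets equal $L$.

After each episode, one fair coin marks the whole episode as *work* or *audit*. Each observed next state joins the corresponding list of its cell.

When a batch with target $n$ has $3n$ work entries, it is *installed*. We set $n_i=n$ and let $\hat p_i$ and $\check p_i$ be the empirical laws of the first $n$ entries of the two lists. If the audit list has fewer than $n$ entries (a *shortage*), we set $\check p_i=\hat p_i$. A fresh batch with target $2n$ then opens.

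A *reset* empties the cell and replaces its open batch by a fresh one with target $L$.

*2) Planning at all prices.* For a nonempty cell, let $\rho_i=6\varepsilon_{n_i}$ and
$$\mathrm{bon}_i(v)=\rho_i\sqrt{\sigma_{\hat p_i}(v)^2+\rho_i^2T^2}.$$
Write $c^y=(1-y)l+yd$. For each $y\in\{0,1/N,\dots,1\}$, start from $\underline v^y_{T+1}=\overline v^y_{T+1}=0$ and compute backward, with $i=(t,s,a)$:
$$
\begin{aligned}
\underline Q_t^y(s,a)&=\big[c^y_t(s,a)+\hat p_i\underline v^y_{t+1}-\mathrm{bon}_i(\underline v^y_{t+1})\big]^+,\\
\underline v_t^y(s)&=\min\nolimits_a\underline Q_t^y(s,a),\\
\pi_t^y(a\mid s)&\propto\big[1/K+\underline v_t^y(s)-\underline Q_t^y(s,a)\big]^+,\\
\overline Q_t^y(s,a)&=\min\big\{T-t+1,\ d_t(s,a)+\hat p_i\overline v^y_{t+1}+\mathrm{bon}_i(\overline v^y_{t+1})\big\},\\
\overline v_t^y(s)&=\sum\nolimits_a\pi_t^y(a\mid s)\,\overline Q_t^y(s,a).
\end{aligned}\tag{3}
$$
In an empty cell, set $\underline Q_t^y=0$ and $\overline Q_t^y=T-t+1$. All values at slot $t$ lie in $[0,T-t+1]$.

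Let $\mathcal V_{t+1}=\{\underline v^y_{t+1},\overline v^y_{t+1}\}_y$. This family has at most $2(N+1)$ members. It depends only on the working estimates and sizes at slots after $t$.

*3) Audit.* Let $\mathrm{dist}_v(p,q)$ be the least $\omega\ge0$ such that
$$|\sigma_p(v)-\sigma_q(v)|\le\omega T,\qquad|pv-qv|\le\omega\min\{\sigma_p(v),\sigma_q(v)\}+\omega^2T. \tag{4}$$
A nonempty cell $i$ at slot $t$ *fails* if $\mathrm{dist}_v(\hat p_i,\check p_i)>2\varepsilon_{n_i}$ for some $v\in\mathcal V_{t+1}$.

**Algorithm 2 (Audited scheduling).** In episode $k$:

1. Compute (3) and test all nonempty cells. We call this a *round*. If a cell fails, reset the first failing cell in a fixed order and start another round.
2. Let $I(y)$ be the linear interpolation of the grid values $\overline v_1^y(s_1)$. For $\lambda\ge0$, put $y=\lambda/(\beta+\lambda)$ and offer
$$\pi_k(\lambda)=\pi^{\lfloor Ny\rfloor/N},\qquad U_k(\lambda)=\min\{T,\ I(y)+T/K\}.$$
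3. After the episode, toss the coin, store the transitions, and install the full batches.

Each reset empties a cell, so an episode has at most $D+1$ rounds. Equation (1) reduces piecewise to quadratic equations. Both algorithms therefore use polynomially many operations.

## V. Regret Analysis and Budget Guarantee

We state the results here and prove them in full in the appendices. Throughout,
$$\Gamma=C\,SAT^3JL=\tilde O(SAT^3),$$
where $C$ is an absolute constant.

### A. Regret Decomposition

Adding and subtracting $\lambda_k(b_k-u_k)$ gives $\mathrm{Reg}=\mathrm{Reg}_{\rm LL}+\mathrm{Reg}_{\rm UL}$, where
$$
\begin{aligned}
\mathrm{Reg}_{\rm LL}&=\sum\nolimits_k\big[\beta V_l(\pi_k)+\lambda_kb_k-\beta V_l(\pi_k^\circ)-\lambda_ku_k\big],\\
\mathrm{Reg}_{\rm UL}&=\sum\nolimits_k\big[f_k(b_k)-f_k(u_k)-\lambda_k(b_k-u_k)+\alpha(b_k-b_{k-1})^2\big].
\end{aligned}
$$
This split uses neither strong duality nor feasibility of the nominal budget.

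### B. Lower-Level Regret Bound

**Lemma 1 (Accuracy of the offers).** *With probability at least $1-\delta$, there are $w_1,\dots,w_K\in[0,T]$ with $\sum_kw_k^2\le\Gamma$ such that, for all $k$ and all policies $\pi$,*
$$V_d(\pi_k)\le U_k(\lambda_k), \tag{5}$$
$$\beta V_l(\pi_k)+\lambda_kU_k(\lambda_k)\le\beta V_l(\pi)+\lambda_kV_d(\pi)+(\beta+\lambda_k)w_k. \tag{6}$$

*Proof sketch.* An audit estimate has no influence until it causes its own removal, so it remains accurate. Hence cells that pass are accurate, and every reset exhibits a large deviation in a different working batch. There are too few possible histories for $D$ such deviations to occur. Fewer than $D$ resets cost only a constant factor. See Appendix A.

### C. Upper-Level Regret Bound

**Lemma 2 (Provisioning regret).** *On every sample path,*
$$\mathrm{Reg}_{\rm UL}\le R_{\rm up}-\frac\kappa2\sum\nolimits_ko_k^2$$
*in each of the following cases.*

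*(a) The benchmark is constant, $\theta>0$, and $1/\eta_k=128\alpha+\theta k$. Here*
$$R_{\rm up}=8F^2(1+\ln K)/\theta+65\alpha T^2.$$

*(b) The benchmark has path length at most $\Lambda$, $\theta\ge0$, and $1/\eta_k=128\alpha+F\sqrt{K/(T(T+\Lambda))}$. Here*
$$R_{\rm up}=9F\sqrt{KT(T+\Lambda)}+129\alpha T(T+\Lambda).$$

*Proof sketch.* A top-up is credited at price $F+\kappa o_k$ per unit and costs at most $F$ per unit. Half of the surplus $\kappa o_k^2$ pays for the extra switching and the larger gradient. The other half is kept for the lower level. See Appendix B.

### D. Final Regret Bound and Safety Guarantee

Define
$$\mathcal R_\gamma(\Gamma)=\beta\sqrt{\Gamma K}+\min\Big\{F\sqrt{\Gamma K},\ \frac{2\beta T\sqrt{\Gamma K}+F\Gamma}{\gamma}\Big\},$$
where the second entry of the minimum is $+\infty$ if $\gamma=0$.

**Theorem 1 (Total regret).** *For every $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
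$$\mathrm{Reg}\le\mathcal R_\gamma(\Gamma)+8\alpha\Gamma+R_{\rm up}$$
*for all benchmarks in the chosen case of Lemma 2. In particular, in case (a) and for every $\gamma\ge0$, the static regret is*
$$\tilde O\Big((\beta+F)\sqrt{SAT^3K}+\alpha SAT^3+F^2/\theta\Big).$$

The switching weight $\alpha$ multiplies only terms that are polylogarithmic in $K$. Case (b) with $\Lambda=0$ gives the last display without the term $F^2/\theta$ and without strong convexity. With $\Lambda>0$ it gives a dynamic regret bound.

**Theorem 2 (Safety guarantee).** *On the same event, $V_d(\pi_k)\le b_k$ for every $k$.*

**Remark 1.** If $f_k$ may depend on the entire history, including trajectories and coins, run the algorithm with $4SL$ in place of $L$. Lemma 1 and both theorems then hold with $4S\Gamma$ in place of $\Gamma$ (Appendix A-D). The leading term is at most $\tilde O((\beta+F)S\sqrt{AT^3K})$, which still improves on [1] by $T^{3/2}/\gamma_0$.

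### E. Matching Lower Bound

**Theorem 3 (Lower bound).** *Let $S\ge5$, $A\ge2$, $T\ge3$, $K\ge SAT$, $F,\alpha,\beta>0$ and $0\le\gamma\le T/256$. Consider the instances with these parameters, Slater margin at least $\gamma$, and*
$$f_k(b)=Fb/2+Fb^2/(4T).$$
*Suppose that on each of them an algorithm meets all $K$ constraints with probability at least $11/12$. Then on one of them its static regret is at least $c\,\mathcal R_\gamma(SAT^3)$ with probability at least $1/12$. Here $c>0$ is an absolute constant.*

Thus every term of $\mathcal R_\gamma$ is necessary up to logarithmic factors, including $F\Gamma/\gamma$. The proof is in Appendix D.

## VI. Conclusion and Future Work

When the budget is a decision, safe learning needs neither a baseline nor a Slater margin. The leading term of the minimax regret is $\tilde\Theta\big((\beta+\min\{F,\beta T/\gamma\})\sqrt{SAT^3K}\big)$. We have not shown that the additive term $\alpha\Gamma$ is necessary, nor that the extra factor $\sqrt S$ in Remark 1 is. The constants and the size of the price grid are not optimized.

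## References

[1] J. Liu, C. E. Koksal, M. Shi, "Bi-level online provisioning and scheduling with switching costs and cross-level constraints," arXiv:2601.18936, 2026.

[2] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian, "Learning policies with zero or bounded constraint violation for constrained MDPs," NeurIPS, 2021.

[3] A. Bura, A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai, J.-F. Chamberland, "DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning," NeurIPS, 2022.

[4] K. Yu, D. Lee, W. Overman, D. Lee, "Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism," arXiv:2410.10158, 2024.

[5] Q. Zuo, F. E. Stradi, "Toward optimal regret in adversarial MDPs with stochastic hard constraints," arXiv:2610.12153, 2026.

[6] S. Vaswani, L. F. Yang, C. Szepesvári, "Near-optimal sample complexity bounds for constrained MDPs," NeurIPS, 2022.

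[7] C. Liu, Y. Li, L. F. Yang, "Near-optimal sample complexity for online constrained MDPs," arXiv:2602.15076, 2026.

[8] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, "Settling the sample complexity of online reinforcement learning," arXiv:2307.13586, 2023.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

[10] E. Hazan, A. Agarwal, S. Kale, "Logarithmic regret algorithms for online convex optimization," Machine Learning, 2007.

[11] D. Ding, Z. Huan, A. Ribeiro, "Resilient constrained reinforcement learning," AISTATS, 2024.

[12] C. Dann, L. Li, W. Wei, E. Brunskill, "Policy certificates: Towards accountable reinforcement learning," ICML, 2019.

[13] M. G. Azar, I. Osband, R. Munos, "Minimax regret bounds for reinforcement learning," ICML, 2017.

[14] Z. Zhang, X. Ji, S. S. Du, "Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon," COLT, 2021.

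[15] J. Wu, V. Braverman, L. F. Yang, "Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning," NeurIPS, 2021.

[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, "Generalization in adaptive data analysis and holdout reuse," NeurIPS, 2015.

[17] R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, B. Woodworth, "Guaranteed validity for empirical approaches to adaptive data analysis," AISTATS, 2020.

[18] A. Maurer, M. Pontil, "Empirical Bernstein bounds and sample variance penalization," COLT, 2009.

[19] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko, "Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited," ALT, 2021.

## Appendix A. Proof of Lemma 1

### A. Auxiliary Lemmas

**Lemma 3.** *Fix $v\in[0,T]^S$. Then $\mathrm{dist}_v$ is symmetric and obeys the triangle inequality. If $p_n$ is the empirical law of $n\ge2$ independent draws from $p$, and $z\ge1$, then*
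$$\Pr\big(\mathrm{dist}_v(p_n,p)>2\sqrt{z/n}\big)\le4e^{-z}.$$

*Proof.* Symmetry is clear. Let $\omega=\mathrm{dist}_v(p,q)$ and $\omega'=\mathrm{dist}_v(q,r)$. Then $|\sigma_p-\sigma_r|\le(\omega+\omega')T$, and
$$|pv-rv|\le\omega\sigma_p+\omega^2T+\omega'(\sigma_p+\omega T)+\omega'^2T\le(\omega+\omega')\sigma_p+(\omega+\omega')^2T.$$
The same bound holds with $\sigma_r$ in place of $\sigma_p$. This proves the triangle inequality.

By [18, Theorems 3 and 10], each of the following fails with probability at most $2e^{-z}$:
$$|p_nv-pv|\le\sigma_p\sqrt{\frac{2z}n}+\frac{Tz}{3n},\qquad\Big|\sqrt{\frac n{n-1}}\,\sigma_{p_n}-\sigma_p\Big|\le T\sqrt{\frac{2z}{n-1}}.$$
Since $\sigma_p\le T/2$, the second gives $|\sigma_{p_n}-\sigma_p|\le T\sqrt{2z/n}+T/(2n)\le2T\sqrt{z/n}$. Substituting into the first gives $|p_nv-pv|\le\sqrt{2z/n}\min\{\sigma_p,\sigma_{p_n}\}+4Tz/n$. ∎

**Lemma 4.** *Adjacent grid points $y,y'$ satisfy $|\overline v_1^y(s_1)-\overline v_1^{y'}(s_1)|\le T/K$.*

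*Proof.* On $[0,T]^S$, the maps $v\mapsto\hat p_iv\pm\mathrm{bon}_i(v)$ have partial derivatives
$$\hat p_i(s)\Big(1\pm\frac{\rho_i(v(s)-\hat p_iv)}{\sqrt{\sigma_{\hat p_i}(v)^2+\rho_i^2T^2}}\Big).$$
These are nonnegative and sum to one, so both maps are 1-Lipschitz in the sup norm. As $|c^y-c^{y'}|\le1/N$, backward induction shows that $\underline Q_t$ and $\underline v_t$ change by at most $T/N$ between $y$ and $y'$.

Each unnormalized policy weight in (3) therefore changes by at most $2T/N$. The weights sum to at least $1/K$, so $\|\pi_t^y(\cdot|s)-\pi_t^{y'}(\cdot|s)\|_1\le4ATK/N$. Hence
$$\|\overline v_t^y-\overline v_t^{y'}\|_\infty\le\|\overline v_{t+1}^y-\overline v_{t+1}^{y'}\|_\infty+4AT^2K/N.$$
The last term equals $1/K$. Sum over $t$. ∎

**Lemma 5.** *Let $\pi$ be a policy, $c_t\in[0,1]$, $v_t,Q_t\in[0,T]$, $v_{T+1}=0$ and $\zeta_i\ge0$. Suppose that for all $i=(t,s,a)$,*
$$0\le\sum\nolimits_{a'}\pi_t(a'|s)Q_t(s,a')-v_t(s)\le1/K,$$
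$$|Q_t(s,a)-c_t(s,a)-P_iv_{t+1}|\le\phi_i:=\zeta_i\sigma_{P_i}(v_{t+1})+\zeta_i^2T.$$
*Let $i_t$ be the cell visited in slot $t$, and let $\xi=\mathbb E_{\pi,P}\sum_t\zeta_{i_t}^2$. Then*
$$|v_1(s_1)-V_c(\pi)|\le7T\sqrt\xi+T/K.$$

*Proof.* The claim is trivial for $\xi>1$, so let $\xi\le1$. Put $\Phi=\mathbb E\sum_t\phi_{i_t}$ and $\Sigma=\mathbb E\sum_t\sigma_{P_{i_t}}(v_{t+1})^2$. Telescoping along the trajectory gives $|v_1(s_1)-V_c(\pi)|\le\Phi+T/K$.

Jensen's inequality gives $v_t(s)^2\le\sum_a\pi_t(a|s)Q_t(s,a)^2$. Shifting the time index, we obtain
$$
\begin{aligned}
\Sigma&=\mathbb E\sum\nolimits_t\big[v_{t+1}(s_{t+1})^2-(P_{i_t}v_{t+1})^2\big]\\
&\le\mathbb E\sum\nolimits_t\big[Q_t(s_t,a_t)^2-(P_{i_t}v_{t+1})^2\big]\le2T(T+\Phi).
\end{aligned}
$$
By Cauchy–Schwarz,
$$\Phi\le\sqrt{\xi\Sigma}+T\xi\le T\sqrt{2\xi}+\sqrt{2T\xi\Phi}+T\xi\le T\sqrt{2\xi}+\Phi/2+2T\xi.$$
Thus $\Phi\le2\sqrt2\,T\sqrt\xi+4T\xi\le7T\sqrt\xi$. ∎

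### B. High-Probability Event

After the last round of episode $k$, set $\zeta_{k,i}=12\varepsilon_{n_i}$ for nonempty cells and $\zeta_{k,i}=1$ for empty ones. Let $\xi_k=\mathbb E_{\pi_k,P}\sum_t\zeta_{k,i_t}^2$.

**Lemma 6 (Good event).** *With probability at least $1-\delta$, both of the following hold.*

*(i) After the last round of each episode, $\mathrm{dist}_v(\hat p_i,P_i)\le3\varepsilon_{n_i}$ for every nonempty cell $i=(t,s,a)$ and every $v\in\mathcal V_{t+1}$.*

*(ii) $\sum_k\xi_k\le3\cdot10^4DJL$.*

*Proof.* Put $G=2DK/\delta\ge2$. We use the bounds
$$e^{-L}\le G^{-20J},\quad DKJ\le G^2,\quad K(D+1)\le G,\quad2D+1\le G^2,\quad8(N+1)\le G^6.$$
Each of the four steps below excludes an event of probability at most $G^{-8}\le\delta/4$.

Label a batch by $\nu=(i,r,j)$, where $r$ counts the earlier resets of cell $i$ and the target is $n_\nu=2^jL$. Since $0\le r<K$ and $0\le j<J$, there are at most $DKJ$ labels.

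For each label, draw in advance two independent i.i.d. sequences $X^\nu,Y^\nu$ from $P_i$. Also draw in advance the coins, one action seed for each episode and slot, and the randomness of the service costs. In work episodes, read each transition from the next unused entry of $X^\nu$, where $\nu$ is the cell's open batch. In audit episodes, read it from $Y^\nu$. This reproduces the law of the process. Let $\hat p^\nu$ and $\check p^\nu$ be the empirical laws of the first $n_\nu$ entries of $X^\nu$ and $Y^\nu$.

*Step 1 (No shortage).* Each coin is independent of the past and of its own episode's trajectory. So the coins of the successive visits to a cell after a batch opens are i.i.d. and fair. Extend them by fresh coins if necessary. A shortage at target $n$ requires at least $3n$ work marks among the first $4n$ of these coins. By Hoeffding's inequality this has probability at most $e^{-n/2}$. The union over labels has probability at most $DKJe^{-L/2}\le G^{-8}$.

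Define the *ideal process* by always installing $\check p^\nu$, even if some of its entries are unread. It agrees with the real process when there is no shortage. In the ideal process, audit trajectories affect no decision. Indeed, installations are triggered by work visits, and the service costs see only the decisions. Thus $Y^\nu$ influences the rounds only through the tests of $\nu$. Steps 2 and 3 concern the ideal process.

*Step 2 (Audit estimates are accurate).* Fix a label $\nu$ of a cell $i$ at slot $t$. Consider the modified process in which $\nu$ always passes. Its rounds, and their families $\mathcal V_{t+1}$, are independent of $Y^\nu$. There are at most $K(D+1)$ rounds. By Lemma 3, except with probability $K(D+1)\cdot8(N+1)e^{-L}$, all of them satisfy
$$\mathrm{dist}_v(\check p^\nu,P_i)\le\varepsilon_{n_\nu}\quad\text{for all }v\in\mathcal V_{t+1}. \tag{7}$$
The ideal and modified processes compute the same families up to and including the round, if any, in which $\nu$ is reset. After that round, $\nu$ is never used.

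A union bound over labels costs at most $G^{9-20}$. Outside this event, (7) holds for every installed label in every round of the ideal process. The triangle inequality then has two consequences. First, (i) holds, because all nonempty cells pass in the last round. Second, whenever an installed label $\nu$ is reset,
$$\mathrm{dist}_v(\hat p^\nu,P_i)>\varepsilon_{n_\nu}\quad\text{for some }v\text{ in the current }\mathcal V_{t+1}. \tag{8}$$

*Step 3 (Fewer than $D$ resets).* Suppose there are at least $D$ resets. List the installations and resets in order, up to the $D$-th reset, recording the type and the cell of each. At most $2D$ pairs $(i,r)$ occur, each with at most $J$ installations. The list is thus a word of length at most $3DJ$ over $2D$ letters. There are at most $(2D+1)^{3DJ}$ such words.

Fix one possible word, without conditioning on its occurrence. It determines the $D$ distinct labels that are reset, and the labels installed just before each reset. For each reset, it therefore defines (8) as an event in the sequences $X$ alone. If the reset label $\nu$ is at slot $t$, this event depends only on $X^\nu$ and on sequences at slots after $t$.

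Condition on all sequences $X$ at slots after $t$. The events at later slots are then determined. The events at slot $t$ are independent, and by Lemma 3 each has probability at most $8(N+1)e^{-L}$. Applying this for $t=1,\dots,T$ in turn, all $D$ events hold with probability at most $(8(N+1)e^{-L})^D$. The union over words has probability at most $G^{D(6J+6-20J)}\le G^{-8}$.

*Step 4 (Summing the widths).* Return to the real process, and let
$$Z_k=\mathbf 1\{\text{episode }k\text{ is work}\}\sum\nolimits_t\zeta_{k,i_t}^2.$$
Charge each term to the open batch of its cell. A batch with $j=0$ is charged at most $3L$. A batch with $j\ge1$ receives at most $3\cdot2^jL$ terms, each equal to $576/2^{j-1}$, so it is charged at most $3456L$. With fewer than $D$ resets, at most $2DJ$ batches open. Hence $\sum_kZ_k\le6912DJL$.

We have $0\le Z_k\le M:=576T$, and $Z_k$ has conditional mean $\xi_k/2$ given the past and $\pi_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\big(\sum_k(\xi_k/4-Z_k)/M\big)$ has mean at most one. By Markov's inequality, except with probability $e^{-L}$,
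$$\sum\nolimits_k\xi_k\le4\sum\nolimits_kZ_k+4ML.$$
This gives (ii). ∎

### C. Proof of the Offer Bounds

Work on the event of Lemma 6 and fix $k$. For a nonempty cell and $v\in\mathcal V_{t+1}$, we have $\mathrm{dist}_v(\hat p_i,P_i)\le\rho_i/2$. By (4),
$$|\hat p_iv-P_iv|\le\mathrm{bon}_i(v),\qquad2\,\mathrm{bon}_i(v)\le2\rho_i\sigma_{P_i}(v)+3\rho_i^2T.$$
Since $\zeta_{k,i}=2\rho_i$, every grid point satisfies
$$
\begin{aligned}
0&\le c_t^y+P_i\underline v^y_{t+1}-\underline Q_t^y\le\zeta_{k,i}\,\sigma_{P_i}(\underline v^y_{t+1})+\zeta_{k,i}^2T,\\
0&\le\overline Q_t^y-d_t-P_i\overline v^y_{t+1}\le\zeta_{k,i}\,\sigma_{P_i}(\overline v^y_{t+1})+\zeta_{k,i}^2T.
\end{aligned}\tag{9}
$$
The clipping in (3) preserves these bounds because the true backups lie in $[0,T-t+1]$. For the same reason, (9) holds in empty cells, where $\zeta_{k,i}=1$.

Now let $y=\lambda_k/(\beta+\lambda_k)$ and $g=\lfloor Ny\rfloor/N$, so that $\pi_k=\pi^g$. Put $E_k=7T\sqrt{\xi_k}+T/K$. Backward induction on the left inequalities of (9) gives
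$$\underline v_1^g(s_1)\le V_{c^g}(\pi)\ \text{ for all }\pi,\qquad V_d(\pi_k)\le\overline v_1^g(s_1).$$
Lemma 5 gives
$$V_{c^g}(\pi_k)\le\underline v_1^g(s_1)+E_k,\qquad\overline v_1^g(s_1)\le V_d(\pi_k)+E_k.$$
By Lemma 4, $\overline v_1^g(s_1)\le U_k(\lambda_k)\le\overline v_1^g(s_1)+2T/K$. This proves (5), and it shows that
$$U_k(\lambda_k)\le V_d(\pi_k)+E_k+2T/K.$$
Also $|V_{c^y}-V_{c^g}|\le T/K$ for every policy, so
$$V_{c^y}(\pi_k)\le V_{c^y}(\pi)+E_k+2T/K.$$
Because $(\beta+\lambda_k)c^y=\beta l+\lambda_kd$, the last two displays give (6) with $2E_k+4T/K$ in place of $w_k$. Inequality (6) also holds trivially with $T$ in place of $w_k$. So we may take $w_k=\min\{T,\ 14T\sqrt{\xi_k}+6T/K\}$. By Lemma 6(ii),
$$\sum\nolimits_kw_k^2\le392T^2\sum\nolimits_k\xi_k+72T^2\le\Gamma.\qquad∎$$

### D. Proof of Remark 1

Now $\varepsilon_n=4\sqrt{SL/n}$, and installed sizes satisfy $4SL\le n\le K$. Apply Lemma 3 with $z=SL$ to both sequences of every label and to every $v'\in\{0,T/K,\dots,T\}^S$. Except with probability $8DKJ(K+1)^Se^{-SL}\le\delta/4$, all $\hat p^\nu$ and $\check p^\nu$ are within $\varepsilon_{n_\nu}/2$ of $P_i$ in $\mathrm{dist}_{v'}$.

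Rounding any $v\in[0,T]^S$ to this net moves means and standard deviations by at most $T/K\le\varepsilon_n^2T/16$. Since $\varepsilon_n\le2$, definition (4) shows that all installed estimates are within $\varepsilon_n$ of $P_i$ in $\mathrm{dist}_v$, for all $v$ at once. Hence no reset occurs and Lemma 6(i) holds, however the costs are chosen. Step 4 and Appendix A-C then apply with $4SL$ in place of $L$. ∎

## Appendix B. Proof of Lemma 2

We have $f_k(b_k)\le f_k(x_k)+Fo_k$ and $(\lambda_k-F)o_k=\kappa o_k^2$. Strong convexity then gives
$$f_k(b_k)-f_k(u_k)-\lambda_k(b_k-u_k)\le h_k(x_k-u_k)-\tfrac\theta2(x_k-u_k)^2-\kappa o_k^2.$$
Since projection is nonexpansive, the right side is at most $\Psi_k+\eta_kh_k^2/2-\kappa o_k^2$, where
$$\Psi_k=\frac{(x_k-u_k)^2-(x_{k+1}-u_k)^2}{2\eta_k}-\frac\theta2(x_k-u_k)^2.$$

The first switching cost is at most $\alpha T^2$. For $k\ge2$, the top-ups are nonnegative, so
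$$(b_k-b_{k-1})^2\le2\eta_{k-1}^2h_{k-1}^2+2o_k^2+2o_{k-1}^2.$$
In both cases $\eta_k\le1/(128\alpha)=1/(8\kappa)$. Also $|h_k|\le2F+\kappa o_k$. Therefore
$$(\eta_k/2+2\alpha\eta_k^2)h_k^2\le\eta_kh_k^2\le8F^2\eta_k+\tfrac\kappa4o_k^2.$$
The total coefficient of $o_k^2$ is at most $-\kappa+\kappa/4+4\alpha=-\kappa/2$. Thus
$$\mathrm{Reg}_{\rm UL}\le\alpha T^2+\sum\nolimits_k\Psi_k+8F^2\sum\nolimits_k\eta_k-\frac\kappa2\sum\nolimits_ko_k^2.$$

In case (a), $\sum_k\Psi_k$ telescopes to at most $64\alpha T^2$, and $\sum_k\eta_k\le(1+\ln K)/\theta$.

In case (b), the step size is a constant $\eta$. We have $(x_k-u_k)^2-(x_k-u_{k-1})^2\le2T|u_k-u_{k-1}|$. Hence
$$\sum\nolimits_k\Psi_k\le T(T+\Lambda)/\eta=128\alpha T(T+\Lambda)+F\sqrt{KT(T+\Lambda)}.$$
Finally, $8F^2K\eta\le8F\sqrt{KT(T+\Lambda)}$. ∎

## Appendix C. Proof of Theorems 1 and 2

Work on the event of Lemma 1. Theorem 2 follows from (5) and (2).

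Let $\bar\lambda_k=\min\{\lambda_k,F\}$, so that $\lambda_k=\bar\lambda_k+\kappa o_k$. Apply (6) with $\pi=\pi_k^\circ$, and use (2) and $V_d(\pi_k^\circ)\le u_k$. This gives
$$\mathrm{Reg}_{\rm LL}\le\sum\nolimits_k(\beta+\lambda_k)w_k\le\sum\nolimits_k(\beta+\bar\lambda_k)w_k+\frac\kappa2\sum\nolimits_ko_k^2+\frac\kappa2\Gamma.$$
The top-up term cancels against the one in Lemma 2. Since $\sum_kw_k\le\sqrt{\Gamma K}$,
$$\mathrm{Reg}\le\beta\sqrt{\Gamma K}+\sum\nolimits_k\bar\lambda_kw_k+8\alpha\Gamma+R_{\rm up}.$$
The remaining sum is always at most $F\sqrt{\Gamma K}$.

If $\gamma>0$, apply (6) to a policy of least consumption. It has $V_d(\pi)=B_0-\gamma\le b_k-\gamma$. Using (2) and $w_k\le T$, we get
$$\lambda_k\gamma\le2\beta T+\lambda_kw_k.$$
For $\lambda_k>0$, multiply by $\bar\lambda_k/\lambda_k\le1$ to obtain $\bar\lambda_k\gamma\le2\beta T+Fw_k$. This also holds when $\lambda_k=0$. Multiplying by $w_k/\gamma$ and summing gives
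$$\sum\nolimits_k\bar\lambda_kw_k\le\big(2\beta T\sqrt{\Gamma K}+F\Gamma\big)/\gamma.\qquad∎$$

## Appendix D. Proof of Theorem 3

### A. Hard Dynamics

The construction uses a waiting state, as in [19]. Put
$$H=\lfloor(T-1)/2\rfloor\ge T/4,\qquad m=S-4,\qquad Z=mHA.$$
There is an initial waiting state, $m$ decision states, and three absorbing states called *good*, *bad* and *base*.

In slot $t\le H$, the waiting state moves to a uniformly random decision state with probability $1/(H-t+1)$, and otherwise stays. A *context* is a pair of a slot in $\{2,\dots,H+1\}$ and a decision state. Each of the $mH$ contexts is reached with probability $1/(mH)$.

Each context $j$ has a hidden action $a_j^*$. There, action $a$ leads to *bad* with probability $1/2-\Delta\mathbf 1\{a=a_j^*\}$, and otherwise to *good*. Losses and consumptions vanish except where specified below, and they are charged only in the last $H$ slots. By then the state has been absorbed. Define
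$$\mathrm{err}_k=\frac1{mH}\sum\nolimits_j\big(1-\pi_k(a_j^*\mid j)\big)\in[0,1].$$
Policy $\pi_k$ reaches *bad* with probability $1/2-\Delta+\Delta\,\mathrm{err}_k$.

**Lemma 7.** *Let $\Delta\le1/8$ and $1\le n\le\min\{K,Z/(128\Delta^2)\}$. For every algorithm there is a choice of $a^*$ with*
$$\Pr\Big(\sum\nolimits_{k\le n}\mathrm{err}_k\ge n/4\Big)\ge1/6.$$
*The same holds if one action in slot 1 is redirected to base.*

*Proof.* Fix a context $j$ and the hidden actions elsewhere. Let $\mathbb P_a$ be the law of the first $n$ episodes when $a_j^*=a$. Let $\mathbb P_0$ be their law when all actions at $j$ lead to *bad* with probability $1/2$. If $N_a$ counts the plays of $a$ at $j$, then $\sum_a\mathbb E_0N_a\le n/(mH)$, with or without the redirection.

The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0N_a\le4\Delta^2\,\mathbb E_0N_a.$$
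By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_a\Big[\frac1n\sum_{k\le n}\pi_k(a\mid j)\Big]\le\frac1A+\sqrt{\frac{2\Delta^2n}Z}\le\frac58.$$
So for uniformly random $a^*$, the average $\frac1n\sum_{k\le n}\mathrm{err}_k$ has mean at least $3/8$. It is at most one, so it is at least $1/4$ with probability at least $1/6$. Some fixed $a^*$ attains this probability. ∎

### B. Three Families of Instances

Let $\Gamma_0=SAT^3$ and $\Delta_K=\sqrt{Z/(128K)}\le1/8$. Up to absolute constants, $H^2Z\asymp\Gamma_0$ and $KH\Delta_K\asymp\sqrt{\Gamma_0K}$.

In each family, the benchmark uses budget $B_0$ and plays the hidden actions. The service cost satisfies $f_k(b)-f_k(B_0)\ge F(b-B_0)/2$ on $\mathcal B$. We drop the learner's switching costs. We work on the event of Lemma 7 intersected with the event that all constraints hold. This intersection has probability at least $1/12$.

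*Family 1 (Learning the loss).* Let $l=1$ in *bad*, $d\equiv0$, $B_0=T/2$, $\Delta=\Delta_K$ and $n=K$. The margin is $T/2\ge\gamma$, and
$$\mathrm{Reg}\ge\beta KH\Delta_K/4\gtrsim\beta\sqrt{\Gamma_0K}. \tag{10}$$

*Family 2 (Finding a frugal policy).* Let $l\equiv0$ and $d=1$ in *bad*. Take $\Delta=\max\{\Delta_K,8\gamma/H\}\le1/8$ and $B_0=H(1/2-\Delta)+\gamma$. The margin is $\gamma$. Take $n=\lfloor Z/(128\Delta^2)\rfloor$. Since $Z\ge2$, we have $1\le n\le K$ and $n\ge Z/(256\Delta^2)$.

Every episode has nonnegative regret, and safety forces $b_k-B_0\ge H\Delta\,\mathrm{err}_k-\gamma$. Hence
$$\mathrm{Reg}\ge\frac{Fn}2\Big(\frac{H\Delta}4-\gamma\Big)\ge\frac{FHZ}{4096\Delta}\gtrsim\min\Big\{F\sqrt{\Gamma_0K},\ \frac{F\Gamma_0}\gamma\Big\}. \tag{11}$$

*Family 3 (Paying for the margin).* Let $\Delta=\Delta_K$, $n=K$, $d=1$ in *bad*, and $B_0=H(1/2-\Delta)\ge\gamma$. Redirect one action in slot 1 to *base*, where $l=1$ and $d=(B_0-\gamma)/H$. The margin is $\gamma$. The benchmark avoids *base* and has zero loss.

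If $\pi_k$ enters *base* with probability $p$, then
$$V_l(\pi_k)=pH,\qquad V_d(\pi_k)=B_0-p\gamma+(1-p)H\Delta\,\mathrm{err}_k.$$
Put $\mu=\min\{F/2,\ \beta H/(\gamma+H\Delta)\}$. Since $b_k\ge B_0$ and $b_k\ge V_d(\pi_k)$, the regret of episode $k$ is at least
$$\beta Hp+\mu\big((1-p)H\Delta\,\mathrm{err}_k-p\gamma\big)\ge\mu H\Delta\,\mathrm{err}_k.$$
Therefore
$$\mathrm{Reg}\gtrsim\min\Big\{F,\ \frac{\beta T}{\gamma+H\Delta_K}\Big\}\sqrt{\Gamma_0K}. \tag{12}$$

### C. Combining the Bounds

If $\gamma\le H\Delta_K$, then $\Delta\le8\Delta_K$ in Family 2, so (11) is of order $F\sqrt{\Gamma_0K}$. The larger of (10) and (11) is then at least a constant times $\mathcal R_\gamma(\Gamma_0)$.

If $\gamma>H\Delta_K$, then (12) is of order $\min\{F,\beta T/\gamma\}\sqrt{\Gamma_0K}$. For nonnegative numbers, $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$. So the largest of (10), (11) and (12) is again at least a constant times $\mathcal R_\gamma(\Gamma_0)$. ∎
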